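# Regularized Autocovariance Least-Squares Identifies Generic Low-Rank Process Noise under Unknown Inputs: Sharp Sensor Thresholds for High-Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unknown inputs make the autocovariance least-squares (ALS) problem for the noise covariances of a linear Gaussian system ill-posed, and Kong et al. asked what regularization can guarantee. We answer this question when the process noise covariance $Q$ has unknown range and unknown rank $g\ge1$, and the measurement noise covariance $R$ is an unknown positive definite matrix. The plant has $n$ states, $q\ge1$ arbitrary unknown inputs with full-rank feedthrough, and $p>q$ sensors. For almost every plant with $n\ge p^3$, we prove the following. (i) Almost every pair $(Q,R)$ is identifiable among pairs of rank at most $g$ if and only if $p>g+q$. In that case, regularized ALS with a data-tuned weight finds $g$ and converges at rate $T^{-1/2}$ from $T$ samples, whatever the input. (ii) A real-analytic convex penalty fixed in advance can recover almost every pair if and only if $p\ge g+3q$, and then $-\operatorname{tr}R$ does so. (iii) Let the noise shaping matrix be standard Gaussian in observer canonical coordinates, and fix $p>g+q$. Then one fixed linear penalty succeeds except with probability exponentially small in $n$. The underlying theorems give explicit conditions on an individual plant, which allow much smaller $n$.

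## I. Introduction

Filters that are decoupled from arbitrary unknown inputs are well understood when the noise covariances are given [1], [2]. In practice the covariances must be estimated, and ALS [3] is a standard tool for doing so. Kong et al. [4] showed that their ALS formulation has no unique solution under unknown inputs. A subsequent analysis of the single-step measurement difference method [5] was also largely negative. Both papers propose regularization as a remedy and leave its guarantees open. Kost et al. [6] extended the measurement difference method to unknown inputs, with consistency when a linear regression matrix has full column rank.

We consider the case in which the directions of the process noise are also unknown. The linear equations then always have a kernel, as (8) below shows, so no full-rank condition can apply. What remains available is that a plant is often driven by few independent disturbances. For systems without unknown inputs, Rajamani and Rawlings [7] exploited this by adding a trace penalty to semidefinite ALS; see also [8]. Their uniqueness condition, however, is again the injectivity of a linear map. To our knowledge, no recovery guarantee for regularized ALS under unknown inputs is available.

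This paper determines how many sensors regularization needs. For almost every plant with $q\ge 1$, $p>q$ and $n\ge p^3$, the results are as follows (Corollary 1).

| Sensors | Generic pair with $\operatorname{rank}Q=g$ | Fixed real-analytic convex penalty |
|---|---|---|
| $p\le g+q$ | not identifiable by any method | each one fails on an open set |
| $g+q<p<g+3q$ | recovered by tuned ALS | each one fails on an open set |
| $p\ge g+3q$ | recovered by one semidefinite program | $-\operatorname{tr}R$ succeeds almost everywhere |

Thus an unknown input costs one sensor if the penalty is tuned, and three if it is fixed. In the middle regime, a suitable fixed penalty fails only with exponentially small probability under a Gaussian model for the noise directions (Theorem 3). The trace penalty of [7] succeeds generically when $p>g+3q$. The positive results need neither stability of the plant nor any assumption on the input.

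Several ingredients have precedents. Maximizing the trace of a noise covariance is the idea of minimum trace factor analysis [9], [10] and of its dynamic versions [11], [12]. There the noise is diagonal, whereas our $R$ is unstructured. The uniqueness of zero-free tall spectral factors is known [13], and Lemma 3 is a version of it; see [14], [15] for the rank-one case. Our innovation is a parity relation [16], as in [6]. Lemma 4 follows the usual argument for linear convergence rates in regularization [17]. Theorem 3 combines the anchoring idea of [18] with the constraint counting of [19].

Section II states the problem, Section III contains the results, Section IV gives examples, and Section V concludes.

**Notation:** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $\sigma_j(Q)$ is the $j$th largest eigenvalue of $Q$. The unit circle is $\mathbb T$. For a real Laurent polynomial matrix, $H^*(z)=H(1/z)^\top$, which is the conjugate transpose on $\mathbb T$. Norms are Euclidean norms of coefficients. "Almost every" (a.e.) refers to Lebesgue measure.

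## II. Preliminaries and Problem Statement

Consider the plant
$$x_{k+1}=Ax_k+Bd_k+Gw_k,\qquad y_k=Cx_k+Dd_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $d_k\in\mathbb R^q$ and $y_k\in\mathbb R^p$, where $q\ge1$ and $m:=p-q\ge1$. The noises $w_k\sim\mathcal N(0,I_g)$ and $v_k\sim\mathcal N(0,R)$ are white and mutually independent. The initial state and the input are arbitrary and may depend on the noises in any way.

The matrices $A,B,C,D$ are known. The matrix $G\in\mathbb R^{n\times g}$, its rank $g\ge1$, and $R\succ0$ are unknown. We write
$$Q=GG^\top,\qquad \theta=(Q,R),\qquad \Theta=\{(Q',R'):Q'\succeq0,\ R'\succeq0\}.$$

**Assumption 1.** The matrix $D$ has rank $q$, the matrices $[A\ B]$ and $[C\ D]$ have full row rank, and the plant has no invariant zeros:
$$\operatorname{rank}\begin{bmatrix}zI-A&-B\\ C&D\end{bmatrix}=n+q\quad\text{for all }z\in\mathbb C.$$

This assumption is in force throughout. We use four standard facts.

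- **(F1) Dimension counting [20].** A semialgebraic set with empty interior has positive codimension. If every member of a semialgebraic family has codimension larger than the dimension of the parameter set, then their union is null. In the analogous complex algebraic situation, the union lies in a proper algebraic subset, whose real points form a null set.
- **(F2) Fejér–Riesz theorem [21].** If a real Laurent polynomial matrix $H$ is positive semidefinite on $\mathbb T$ and $\det H\not\equiv0$, then $H=P_0P_0^*$ for a square real polynomial matrix $P_0$ that is nonsingular in $|z|<1$.
- **(F3) Centerpoint theorem [22].** The convex hull of $\ell$ points of $\mathbb R^s$ contains a point such that every closed half-space containing it contains at least $\ell/(s+1)$ of the points.
- **(F4) Grünbaum's inequality [23].** A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

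**Problem 1.** Given $y_0,\dots,y_T$, determine when (a) $\theta$ can be distinguished from every other pair with $\operatorname{rank}Q'\le g$; (b) regularized ALS recovers $\theta$, and at what rate; (c) the penalty can be chosen before the data are seen.

## III. Identifiability Analysis of Q and R Using Regularized ALS

### A. The innovation model and the regularized ALS problem

Let $S_0\in\mathbb R^{m\times p}$ have kernel $\operatorname{im}D$, and let $D^+$ be a left inverse of $D$. By Assumption 1, the pair $(A-BD^+C,S_0C)$ is observable and $S_0C$ has rank $m$. Let $\nu=\nu_1\ge\dots\ge\nu_m\ge1$ be its observability indices, whose sum is $n$.

The Brunovský form [24] provides a state basis and matrices $K$ and $S$ with
$$A-KC=A_0,\qquad KD=B,\qquad SC=C_0,\qquad \ker S=\operatorname{im}D. \tag{2}$$
Here $A_0$ is block diagonal with down-shift blocks of sizes $\nu_i$, and $C_0$ selects the last coordinate of each block. We work in this basis, and define
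$$\Xi(z)=\operatorname{blockdiag}\big([1\ z\ \cdots\ z^{\nu_i-1}]\big),\qquad N(z)=\operatorname{diag}(z^{\nu_i})S-\Xi(z)K.$$
The map $x\mapsto\Xi x$ identifies $\mathbb R^n$ with the real polynomial vectors whose $i$th entry has degree less than $\nu_i$. Since $\Xi(zI-A_0)=\operatorname{diag}(z^{\nu_i})C_0$, we have
$$NC=\Xi(zI-A),\qquad ND=-\Xi B. \tag{3}$$

With $z$ acting as the forward shift, (1) and (3) give
$$r_k:=N(z)y_k=\Xi(z)Gw_k+N(z)v_k. \tag{4}$$
Up to a time shift in each component, $r_k$ is the innovation of the deadbeat filter $\hat x_{k+1}=A_0\hat x_k+Ky_k$. It is a stationary Gaussian moving average that does not involve $x_0$ or $d$. Its autocovariances are the coefficients of
$$\mathcal H\theta:=\Xi Q\Xi^*+NRN^*. \tag{5}$$

Let $\hat b$ be the corresponding Laurent polynomial of sample autocovariances, with lags up to $\nu$, and put $\varepsilon=\|\hat b-\mathcal H\theta\|$. Since $r$ is finitely dependent, $\mathbb E\varepsilon^4=O(T^{-2})$. For a penalty $J$, the regularized ALS problem is
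$$\hat\theta\in\arg\min_{\theta'\in\Theta}\ \|\mathcal H\theta'-\hat b\|^2+T^{-1/2}J(\theta'). \tag{6}$$
It is a semidefinite program when $J$ is linear.

Let $\mathcal I(\theta)=\{\theta'\in\Theta:\mathcal H\theta'=\mathcal H\theta\}$. We say that $J$ *recovers* $\theta$ if $\theta$ is the unique minimizer of $J$ on $\mathcal I(\theta)$. We call $\theta$ *identifiable* if it is the only member of $\mathcal I(\theta)$ with $\operatorname{rank}Q'\le g$. The next lemma shows that a failure of identifiability affects every method.

**Lemma 1.** Let $\theta'\in\mathcal I(\theta)$. For every $T$ and every estimator $\tilde\theta$ based on $y_0,\dots,y_T$,
$$\max_{\vartheta\in\{\theta,\theta'\}}\ \sup_{x_0,d}\ \mathbb P_{\vartheta}\Big(\|\tilde\theta-\vartheta\|\ge\tfrac12\|\theta-\theta'\|\Big)\ge\tfrac12,$$
where the supremum is over deterministic initial states and inputs.

*Proof.* We may assume $T\ge\nu$. Stack the outputs as $y=Z\beta+e$, where $\beta=(x_0,d_0,\dots,d_T)$ and $e$ is the noise contribution. By (2), a noise-free trajectory with zero output satisfies $x_{k+1}=A_0x_k$ and $C_0x_k=0$. Hence $x_0=0$ and $d=0$, so $Z$ is injective.

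Let $r$ collect the entries $(r_k)_i$ with $0\le k\le T-\nu_i$. These are $m(T+1)-n$ linear functions of $y$. They are independent, since $(r_k)_i$ equals $(Sy_{k+\nu_i})_i$ plus earlier outputs. They vanish on $\operatorname{im}Z$, whose codimension is also $m(T+1)-n$. Thus $y$ is in linear bijection with $(r,\beta+Z^+e)$.

Draw $\beta\sim\mathcal N(0,\tau^2I)$ independently of the noises. As $\tau\to\infty$, the total variation distance between the laws of $(r,\beta+Z^+e)$ and $(r,\beta)$ tends to zero. The latter law is the same under $\theta$ and $\theta'$. The two error probabilities, averaged over $\beta$, therefore sum to at least $1-o(1)$. ∎

We next describe the kernel of $\mathcal H$. Let the columns of $\begin{bmatrix}B_1\\ U\end{bmatrix}$ be a basis of $\ker[A\ B]$, and put $D_1=CB_1+DU$. For nonsingular $A$, we take $B_1=A^{-1}B$ and $D_1=CA^{-1}B-D$. By (3),
$$ND_1=z\,\Xi B_1. \tag{7}$$
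Consequently, for all $M,M_1\in\mathbb S^q$,
$$N(DMD^\top+D_1M_1D_1^\top)N^*=\Xi(BMB^\top+B_1M_1B_1^\top)\Xi^*. \tag{8}$$
Each unknown input thus gives two ways of exchanging sensor noise for process noise. Define
$$\mathcal L=\{\Delta\in\mathbb S^p: N\Delta N^*=\Xi X\Xi^*\text{ for some }X\in\mathbb S^n\},\qquad s=\dim\mathcal L.$$

**Lemma 2.** (i) $\mathcal L=\{\Delta:S\Delta N(0)^\top=0\}$, and $1\le s<p(p+1)/2$. If $\operatorname{rank}[D\ D_1]=2q$, then $\mathcal L$ consists of the matrices $DMD^\top+D_1M_1D_1^\top$, and $s=q(q+1)$.

(ii) Let $H=\Xi X\Xi^*$ be positive semidefinite on $\mathbb T$, with $\det H\not\equiv0$. Then $H=\Xi G'G'^\top\Xi^*$ for some $G'\in\mathbb R^{n\times m}$ such that $\Xi G'$ is nonsingular in $|z|<1$.

*Proof.* (i) The matrices $\Xi X\Xi^*$ are exactly the real Laurent polynomial matrices $H=H^*$ whose $i$th row contains only powers of $z$ below $\nu_i$. Row $i$ of $N\Delta N^*$ contains only powers up to $\nu_i$, and its coefficient of $z^{\nu_i}$ is row $i$ of $S\Delta N(0)^\top$. This gives the formula for $\mathcal L$.

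By (3), $N(0)[C\ D]=-\Xi(0)[A\ B]$, so $N(0)$ has rank $m$. Hence $\mathcal L\ne\mathbb S^p$, while $DD^\top\in\mathcal L$. As $0$ is not an invariant zero, $D_1$ has rank $q$, and (7) gives $\ker N(0)=\operatorname{im}D_1$.

If $[D\ D_1]$ has rank $2q$, complete it to a basis $E$ of $\mathbb R^p$ and write $\Delta=EYE^\top$, with $Y$ in $3\times3$ block form. The equation $S\Delta N(0)^\top=0$ says that $Y_{21},Y_{23},Y_{31},Y_{33}$ vanish. Only $Y_{11}$ and $Y_{22}$ remain.

(ii) Take $P_0$ from (F2). Then $P_0(z)=H(z)P_0(1/z)^{-\top}$, and the last factor is bounded as $z\to\infty$. Row $i$ of $P_0$ therefore has degree less than $\nu_i$, so $P_0=\Xi G'$. ∎

**Assumption 2.** If $\Delta\in\mathbb S^p$ and $N\Delta N^*\equiv0$, then $\Delta=0$.

This says that $R$ is identifiable when $Q$ is known. It is necessary, since otherwise $(Q,R+t\Delta)\in\mathcal I(\theta)$ for small $t$. It implies that $\mathcal H$ vanishes on $\Theta$ only at the origin, so for some $c>0$,
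$$\|\mathcal H\theta'\|\ge c\|\theta'\|\qquad(\theta'\in\Theta). \tag{9}$$
In particular, (6) has a solution for every linear $J$.

### B. A cone condition for recovery

Call a matrix $G$ with $n$ rows *zero-free* if $\Xi(z)G$, for every $z\in\mathbb C$, and $C_0G$ have full column rank. The matrix $C_0G$ consists of the leading row coefficients of $\Xi G$, and plays the role of its value at infinity.

Write $P=\Xi G$. For $z\in\mathbb T$, let $\Pi(z)$ be the orthogonal projector onto $\ker P(z)^*$. The closed convex cone
$$\mathcal T_G=\{X\in\mathbb S^n:x^\top Xx\ge0\text{ whenever }G^\top x=0\}$$
contains $Q'-Q$ for every $Q'\succeq0$. Each of its elements has the form $X=VV^\top+GZ^\top+ZG^\top$.

**Lemma 3.** (i) If $g<m$, then a.e. $G$ is zero-free. (ii) If $G$ is zero-free, $X\in\mathcal T_G$ and $\Xi X\Xi^*\equiv0$, then $X=0$.

*Proof.* (i) At a fixed point of $\mathbb C\cup\{\infty\}$, loss of rank is a condition of complex codimension $m-g+1\ge2$ on $G$. Apply (F1).

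(ii) We first show that $\Pi\Xi x\equiv0$ implies $x\in\operatorname{im}G$. In this case $\Xi x=Pu$ for a real rational vector $u$. It has no finite pole, because $P$ has full column rank everywhere. Multiplying by $\operatorname{diag}(z^{1-\nu_i})$ and using the rank of $C_0G$ shows that $u$ is bounded at infinity. Thus $u$ is constant and $x=Gu$.

Now $\Pi\Xi X\Xi^*\Pi=0$ gives $\Pi\Xi V=0$. Hence $\operatorname{im}V\subset\operatorname{im}G$, and we may take $V=0$ after changing $Z$. Then $0=\Pi\Xi X\Xi^*=\Pi\Xi ZP^*$, so $\operatorname{im}Z\subset\operatorname{im}G$. Therefore $X=GYG^\top$, and $PYP^*=0$ gives $Y=0$. ∎

Define
$$\mathcal K_G=\{(X,\Delta)\in\mathcal T_G\times\mathbb S^p:\Xi X\Xi^*=N\Delta N^*\}.$$
Every $\theta'\in\mathcal I(\theta)$ gives an element $(Q'-Q,R-R')$ of this cone. Every element satisfies
$$\Delta\in\mathcal L,\qquad \Pi N\Delta N^*\Pi\succeq0\ \text{ on }\mathbb T. \tag{10}$$
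For zero-free $G$, Lemma 3 shows that each nonzero element has $\Delta\ne0$.

Call a linear penalty $J$ *exact for $G$* if $J(X,-\Delta)>0$ for all nonzero $(X,\Delta)\in\mathcal K_G$. Since the cone is closed, this is an open condition on $J$. We mainly use the penalties
$$J_W(Q',R')=-\operatorname{tr}(WR').$$

**Lemma 4.** Under Assumption 2, let $J$ be exact for $G$. Then, for every $R$, the penalty $J$ recovers $\theta$. Any solution of (6) satisfies $\mathbb E\|\hat\theta-\theta\|^2=O(1/T)$, with a constant independent of $x_0$ and $d$.

*Proof.* By compactness of the unit sphere in $\mathcal T_G\times\mathbb S^p$, there are $\kappa,c_0>0$ such that
$$J(\delta)+\kappa\|\mathcal H\delta\|\ge c_0\|\delta\|$$
on this cone. This proves recovery.

Put $\delta=\hat\theta-\theta$, $t=\|\mathcal H\delta\|$ and $\lambda=T^{-1/2}$. Comparing the objective of (6) at $\hat\theta$ and at $\theta$ gives $t^2-2\varepsilon t+\lambda J(\delta)\le0$. Hence
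$$\lambda c_0\|\delta\|\le(2\varepsilon+\kappa\lambda)t-t^2\le(2\varepsilon+\kappa\lambda)^2/4.$$
The result follows from $\mathbb E\varepsilon^4=O(T^{-2})$. ∎

### C. The threshold for identifiability is $p>g+q$

The *tuned estimator* is defined as follows. Fix a sequence $W_1,W_2,\dots$ that is dense in the positive definite matrices, and integers $I_T\to\infty$, which may grow arbitrarily slowly. Let $\hat\theta_i=(\hat Q_i,\hat R_i)$ solve (6) with the penalty $J_{W_i}$. Choose $(\hat\imath,\hat g)$ to minimize
$$\|\mathcal H\hat\theta_i-\hat b\|+\sigma_{h+1}(\hat Q_i)+hT^{-1/4},\qquad i\le I_T,\quad 0\le h<m. \tag{11}$$
This procedure does not use $g$.

**Theorem 1.** (i) If $p\le g+q$, then for a.e. $G$ and every $R\succ0$, the pair $\theta$ is not identifiable.

(ii) Suppose that $p>g+q$, Assumption 2 holds, and $\nu\ge2s+2$. Then, for a.e. $G$ and every $R\succ0$, the pair $\theta$ is identifiable, and $J_W$ is exact for a nonempty open set of weights $W\succ0$. Moreover, uniformly in $x_0$ and $d$,
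$$\mathbb P(\hat g=g)\to1,\qquad \|\hat\theta_{\hat\imath}-\theta\|=O_{\mathbb P}(T^{-1/2}).$$

*Proof.* (i) Here $g\ge m$. If $g=n$, then $(Q+tBB^\top,R-tDD^\top)$ is another admissible member of $\mathcal I(\theta)$ for small $t>0$.

If $g>m$, multiply $G$ on the right by an orthogonal matrix so that the first column of $P$ vanishes at $z=0$. Dividing this nonzero column by $z$ changes $GG^\top$ and preserves $PP^*$.

It remains to treat $g=m<n$. For a.e. $G$, the polynomial $\det P$ has degree $n-m$, and its leading coefficient $\det C_0G$ and constant coefficient $\det\Xi(0)G$ have different moduli. It then has a root off $\mathbb T$.

If there is a root in $|z|<1$, apply Lemma 2(ii) to $PP^*$. The resulting $G'$ has $G'G'^\top\ne GG^\top$, since equality would imply $\det\Xi G'=\pm\det P$. For a root in $|z|>1$, apply the same argument to $\operatorname{diag}(z^{\nu_i-1})P(1/z)$ and transform back. This reversal permutes the rows of $G$ and preserves equality of spectra.

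(ii) *Step 1: one frequency.* Fix a Hermitian $m\times m$ matrix $H\ne0$ and a matrix $P_2\in\mathbb C^{(m-1)\times g}$ of rank $g$. For a row vector $a\in\mathbb C^{1\times g}$, put $P=\begin{bmatrix}a\\P_2\end{bmatrix}$. We claim that neither of the following conditions holds on a nonempty open set of $a$:

- (a) $u^*Hu=0$ for all $u\in\ker P^*$;
- (b) $PP^*+H$ is positive semidefinite of rank at most $g$.

Suppose that (a) holds on such a set $O$. Then $u^*Hu=0$ for every $u=\begin{bmatrix}1\\u_2\end{bmatrix}$ with $-u_2^*P_2\in O$. These $u_2$ form a nonempty open set, so $H=0$, a contradiction.

Suppose that (b) holds on $O$. Partition $H$ conformably and put $\Sigma=P_2P_2^*+H_{22}$. Positivity gives $P_2a^*+H_{21}\in\operatorname{im}\Sigma$ for all $a\in O$. As $\operatorname{rank}\Sigma\le g$, it follows that $\operatorname{im}\Sigma=\operatorname{im}P_2$. Thus $\Sigma=P_2\Gamma P_2^*$ and $H_{21}=P_2c^*$, for some $\Gamma\succ0$ and some row vector $c$. The Schur complement of $\Sigma$ must vanish, so
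$$aa^*+H_{11}=(a+c)\Gamma^{-1}(a+c)^*\qquad(a\in O).$$
Comparing coefficients gives $\Gamma=I$, $c=0$ and $H_{11}=0$. Again $H=0$, which proves the claim.

*Step 2: all perturbations at once.* Since $g\le m-1$, the last $m-1$ rows $P_2(z)$ of $P(z)$ have rank $g$ at all but finitely many $z$, for a.e. choice of their coefficients. Fix such a choice, and fix $\Delta\in\mathcal L\setminus\{0\}$.

By Assumption 2, there are $s+1$ distinct points in the open upper half of $\mathbb T$ at which $H=N\Delta N^*$ is nonzero and $P_2$ has rank $g$. As $\nu\ge2s+2$, evaluation of the first row $a(z)$ at these points maps its real coefficients onto $(\mathbb C^{1\times g})^{s+1}$. By Step 1, the coefficients for which (a) or (b) holds throughout $\mathbb T$ form a set of codimension at least $s+1$.

These sets form a semialgebraic family indexed by $\Delta$, which has $s$ parameters. By (F1) and Fubini's theorem, a.e. $G$ has the following property:

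> For no nonzero $\Delta\in\mathcal L$ does (a) hold throughout $\mathbb T$, or (b) hold throughout $\mathbb T$.

Fix a zero-free $G$ with this property.

*Step 3: identifiability and exact weights.* Let $\theta'\in\mathcal I(\theta)$ have $\operatorname{rank}Q'\le g$, and put $\Delta=R-R'$. Then $PP^*+N\Delta N^*=\Xi Q'\Xi^*$ satisfies (b) on $\mathbb T$. Hence $\Delta=0$, and Lemma 3 gives $Q'=Q$.

Next, put $W_G=\operatorname{Re}\int_{\mathbb T}N^*\Pi N\,|dz|\succeq0$. For a nonzero element of $\mathcal K_G$, the continuous function $\Pi N\Delta N^*\Pi$ is positive semidefinite by (10), and is not identically zero by Step 2. Therefore $\operatorname{tr}(W_G\Delta)>0$. So $J_W$ is exact for all $W$ near $W_G$, including an open set of positive definite weights.

*Step 4: an error bound.* We claim that for some $c>0$,
$$\|\theta'-\theta\|\le c\big(\|\mathcal H(\theta'-\theta)\|+\sigma_{g+1}(Q')\big)\qquad(\theta'\in\Theta). \tag{12}$$
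By truncating the eigenvalues of $Q'$, it suffices to treat $\operatorname{rank}Q'\le g$. If the claim fails, there are such pairs $\theta_j$ with $\|\mathcal H(\theta_j-\theta)\|/\|\theta_j-\theta\|\to0$. They are bounded by (9), and so converge to $\theta$ by identifiability.

Along a subsequence, $(\theta_j-\theta)/\|\theta_j-\theta\|$ converges to a nonzero $(X,-\Delta)\in\ker\mathcal H$. Since $\operatorname{rank}Q_j\le g$, the Schur complement formula shows that the compression of $Q_j$ to $\ker G^\top$ is $O(\|Q_j-Q\|^2)$. The compression of $X$ therefore vanishes, and both $\pm(X,\Delta)$ belong to $\mathcal K_G$. This contradicts the existence of an exact penalty.

*Step 5: tuning.* Some $J_{W_i}$ is exact, and this index is eventually included in (11). By Lemma 4, the sum $\eta$ of the first two terms of (11) at $(i,g)$ is $O_{\mathbb P}(T^{-1/2})$. Let $\rho$ be the same sum at $(\hat\imath,\hat g)$. Then
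$$\rho+\hat gT^{-1/4}\le\eta+gT^{-1/4}.$$
Thus $\rho=o_{\mathbb P}(1)$, and $\hat g\le g$ with probability tending to one. By (12), the tuned estimator is consistent. Since $\sigma_g(Q)>0$ and $\sigma_{\hat g+1}(\hat Q_{\hat\imath})\le\rho$, the probability that $\hat g<g$ also tends to zero. When $\hat g=g$ we have $\rho\le\eta$, and (12) gives the rate. ∎

### D. The threshold for a fixed penalty is $p\ge g+3q$

The successful weights in Theorem 1 depend on $G$. We now ask when one penalty serves almost every $G$. Parts (i), (ii) and (iii) of the next theorem concern $p\ge g+3q$, $p>g+3q$ and $p<g+3q$, respectively.

**Theorem 2.** (i) Let $G$ be zero-free, and let $\Xi(z)[G\ B\ B_1]$ have rank $g+2q$ for some $z$. Then Assumption 2 holds, and $J_W$ is exact for every $W\succ0$.

(ii) If $[G\ B\ B_1]$ is zero-free, then $\operatorname{tr}(WQ')$ is also exact for every positive definite $W\in\mathbb S^n$. In this case, $\mathcal I(\theta)$ consists of those pairs
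$$\big(Q+BMB^\top+B_1M_1B_1^\top,\ \ R-DMD^\top-D_1M_1D_1^\top\big),\qquad M,M_1\succeq0,$$
that lie in $\Theta$.

(iii) Suppose that some $G_0\in\mathbb R^{n\times(g-1)}$ satisfies
$$\operatorname{rank}\Xi(z)[G_0\ B\ B_1]=m\quad\text{for all }z\in\mathbb T. \tag{13}$$
Then every real-analytic convex function $J$ on $\mathbb S^n\times\mathbb S^p$ fails to recover $\theta$ on a nonempty open set of $(G,R)$. This holds even if $J$ depends on the plant and on $g$.

*Proof.* (i) The rank is $g+2q$ at all but finitely many points, so we may take $z\in\mathbb T$. By (3) and (7), $[D\ D_1]$ has rank $2q$. Lemma 2 and (8) show that each $\Delta\in\mathcal L$ satisfies
$$\Delta=DMD^\top+D_1M_1D_1^\top,\qquad N\Delta N^*=F\operatorname{diag}(M,M_1)F^*,$$
where $F=\Xi[B\ B_1]$. At the chosen point, $\Pi F$ has full column rank. This proves Assumption 2, and shows that (10) forces $M,M_1\succeq0$. Every nonzero element of $\mathcal K_G$ thus has $\Delta\succeq0$ and $\Delta\ne0$, so $\operatorname{tr}(W\Delta)>0$.

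(ii) The hypotheses of (i) hold. For $(X,\Delta)\in\mathcal K_G$, the matrix $X'=X-BMB^\top-B_1M_1B_1^\top$ belongs to $\mathcal T_{[G\ B\ B_1]}$ and satisfies $\Xi X'\Xi^*=0$. It vanishes by Lemma 3. Both assertions follow, using (8) and the full column rank of $[B\ B_1]$.

(iii) Suppose, to the contrary, that $J$ recovers $\theta$ for a dense set of $(G,R)$. Fix a nonzero $e\in\mathbb R^q$, and set
$$\theta_0=(G_0G_0^\top,\ I+Dee^\top D^\top),\qquad \theta_1=(G_0G_0^\top+Bee^\top B^\top,\ I).$$
Both are limits of recovered pairs, as one sees by approximating $[G_0\ 0]$ and $[G_0\ Be]$. By (8), they belong to the same set $\mathcal I=\mathcal I(\theta_0)$.

We show that $\mathcal I$ contains an interior point of $\Theta$. For small $t>0$, use (8) to replace $\theta_1$ by
$$Q_t=G_0G_0^\top+Bee^\top B^\top+tBB^\top+tB_1B_1^\top,\qquad R_t=I-tDD^\top-tD_1D_1^\top\succ0.$$
By (13), $\Xi Q_t\Xi^*\succ0$ on $\mathbb T$. For small $t'>0$, Lemma 2(ii) therefore gives $\Xi(Q_t-t'I)\Xi^*=\Xi G'G'^\top\Xi^*$. The required point is $\theta^\circ=(G'G'^\top+t'I,R_t)$.

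Let recovered pairs $\vartheta_j$ converge to $\theta_i$, where $i\in\{0,1\}$. Let $\theta'\in\mathcal I$ be interior to $\Theta$. For large $j$, we have $\theta'+\vartheta_j-\theta_i\in\mathcal I(\vartheta_j)$, so
$$J(\vartheta_j)\le J(\theta'+\vartheta_j-\theta_i).$$
In the limit, $J(\theta_i)\le J(\theta')$. Such $\theta'$ are dense in $\mathcal I$, by taking convex combinations with $\theta^\circ$. Hence $\theta_0$ and $\theta_1$ both minimize $J$ on $\mathcal I$.

By convexity, $J$ is constant on the segment between them, and by analyticity on the whole line. A finite convex function that is constant on a line is constant on every parallel line. Thus $J$ is invariant in the direction
$$\xi=(Bee^\top B^\top,\ -Dee^\top D^\top)\ne0.$$
For every $\theta$ with $R\succ0$, the pair $\theta+t\xi$ lies in $\mathcal I(\theta)$ for small $t>0$ and has the same penalty. So no such pair is recovered, a contradiction. ∎

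**Remark 1.** Part (iii) covers all weighted trace penalties, all convex quadratic penalties (including Tikhonov and kernel-based ones with any prior mean), and their sums. It makes no claim about non-analytic penalties.

### E. One fixed penalty serves most noise directions when $p>g+q$

The open set in Theorem 2(iii) cannot be removed, but its probability can be made small.

**Theorem 3.** Suppose that $p>g+q$, Assumption 2 holds, and $\nu_1-\nu_m\le1$. Put $\ell=\lfloor\nu/4\rfloor$. Let $G$ have independent $\mathcal N(0,1)$ entries in the basis of (2). There is a weight $W\succeq0$, depending only on $N$, such that
$$\mathbb P(J_W\text{ is not exact for }G)\le2^{mg+1}(\ell+2)^{s-1}\exp\Big(s-\frac{\ell}{3s+3}\Big). \tag{14}$$
For fixed $p$, this bound decays exponentially in $n$, uniformly over such plants.

*Proof.* We may assume $\ell\ge s$, since otherwise the bound exceeds one.

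*Step 1: choice of frequencies.* Consider $\zeta_j=e^{2\pi\mathrm ij/\nu}$ for $1\le j\le\ell$. The entries of $P$ are independent polynomials with $\nu$ or $\nu-1$ standard Gaussian coefficients. For one entry, the real and imaginary parts of the values at these points have covariance
$$\tfrac\nu2I\qquad\text{or}\qquad\tfrac\nu2(I-vv^\top),\quad\|v\|^2=2\ell/\nu\le\tfrac12.$$
Their density is thus at most $\sqrt2$ times that of $\mathcal N(0,\frac\nu2I)$.

Fix $\gamma$ slightly larger than $\nu/2$. For points $z_j\in\mathbb T$ close enough to $\zeta_j$, the corresponding density is at most twice that of $\mathcal N(0,\gamma I)$. The law of $(P(z_j))_j$ is then at most $2^{mg}\mu$, where under $\mu$ all entries are independent, identically distributed circular complex Gaussians.

By Assumption 2, evaluation of $N\Delta N^*$ at some $s$ points of $\mathbb T$ is injective on $\mathcal L$. By analyticity, this holds for an open dense set of $s$-tuples. We can therefore choose the $z_j$ so that, for every nonzero $\Delta\in\mathcal L$, fewer than $s$ of the matrices
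$$H_j(\Delta)=N(z_j)\Delta N(z_j)^*$$
vanish.

*Step 2: choice of the weight.* Apply (F3) to the $\ell$ functionals $\Delta\mapsto\operatorname{tr}H_j(\Delta)$ on $\mathcal L$. This gives a convex combination $W$ of the matrices $\operatorname{Re}\big(N(z_j)^*N(z_j)\big)$ such that, for $\Delta\in\mathcal L$,
$$\operatorname{tr}(W\Delta)\le0\quad\Longrightarrow\quad\#\{j:\operatorname{tr}H_j(\Delta)\le0\}\ge\frac{\ell}{s+1}. \tag{15}$$

*Step 3: finitely many candidates.* Draw $u_j$ uniformly from the unit sphere of $\ker P(z_j)^*$, independently given $P$. Under $\mu$, these vectors are independent and uniform on the unit sphere of $\mathbb C^m$. Define functionals on $\mathcal L$ by
$$f_0(\Delta)=-\operatorname{tr}(W\Delta),\qquad f_j(\Delta)=u_j^*H_j(\Delta)u_j.$$
Almost surely $G$ is zero-free. If $J_W$ is not exact, (10) then shows that the polyhedral cone
$$\mathcal C=\{\Delta\in\mathcal L:f_j(\Delta)\ge0,\ 0\le j\le\ell\}$$
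is nonzero.

For each $I\subset\{0,\dots,\ell\}$ with $|I|<s$, choose a nonzero $\Delta_I\in\bigcap_{i\in I}\ker f_i$, as a measurable function of $(f_i)_{i\in I}$. If $\mathcal C$ is nonzero, it contains one of the vectors $\pm\Delta_I$. Indeed, if the $f_j$ do not span the dual of $\mathcal L$, let $I$ index a basis of their span. Otherwise $\mathcal C$ is pointed and has an extreme ray, which is determined by $s-1$ independent active constraints. There are at most $2(\ell+2)^{s-1}$ candidates.

*Step 4: one candidate.* Work under $\mu$ and condition on $(f_i)_{i\in I}$. Fix $\Delta=\pm\Delta_I$ with $f_0(\Delta)\ge0$. By (15) and Step 1, at least $\ell/(s+1)-2s$ indices $j\notin I$ have $H_j(\Delta)\ne0$ and $\operatorname{tr}H_j(\Delta)\le0$.

For such an index, $f_j(\Delta)=\sum_i\alpha_it_i$, where the $\alpha_i$ are the eigenvalues of $H_j(\Delta)$ and $(t_i)$ is uniform on the probability simplex. This function is nonpositive at the centroid and is almost surely nonzero. By (F4),
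$$\mathbb P(f_j(\Delta)\ge0)\le1-1/e<e^{-1/3}.$$
By independence, the candidate lies in $\mathcal C$ with probability at most $\exp(s-\ell/(3s+3))$. A union bound and the factor $2^{mg}$ from Step 1 give (14). ∎

### F. The thresholds hold for almost every plant

**Corollary 1.** Let $p>q\ge1$, $n\ge p^3$ and $1\le g\le n$. The following statements hold for a.e. $(A,B,C,D)$.

(i) The pair $\theta$ is identifiable for a.e. $G$ if and only if $p>g+q$. In that case, the conclusions of Theorems 1(ii) and 3 hold.

(ii) Some real-analytic convex penalty recovers $\theta$ for a.e. $(G,R)$ if and only if $p\ge g+3q$. In that case $-\operatorname{tr}R'$ is exact for a.e. $G$. If $p>g+3q$, then so is $\operatorname{tr}Q'$, in any state basis.

The positive statements in (ii) need only $n\ge p-q$.

*Proof.* We verify the hypotheses of the theorems. We may assume that $(A,B)$ is controllable, and that $A$ is nonsingular with no eigenvalue on $\mathbb T$.

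*Assumption 1 and the indices.* For each $z$, the kernel of $[zI-A\ \ {-B}]$ has dimension $q$. Failure of $[C\ D]$ to be injective on it has complex codimension $p-q+1\ge2$. By (F1), a.e. plant has no invariant zeros. The other rank conditions are generic for $n\ge m$, and generic observability indices differ by at most one. For $n\ge p^3$,
$$\nu\ge n/m\ge p(p+1)\ge2s+2.$$

*Assumption 2.* The map $(A,B)\mapsto(A+K'C,B+K'D)$ preserves Lebesgue measure on plants, and replaces $K$ by $K+K'$ in (2). By Fubini's theorem, it suffices to verify Assumption 2 for a.e. $K$. Its failure is an algebraic condition on $K$, so one example suffices.

As $K$ varies, the first $\nu$ coefficients of the first row of $N$ are arbitrary. Since $\nu\ge p(p+1)$, this row can interpolate all the vectors $(e_i+e_j)^\top$, $i\le j$, at distinct points of the open upper half of $\mathbb T$. Then $N\Delta N^*\equiv0$ forces $\Delta=0$.

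*Theorem 2(i).* For a matrix $G'$ with $n$ rows and $z\in\mathbb T$, put
$$E_{G'}(z)=\big[\,C(zI-A)^{-1}[G'\ B]\ \ \ D_1\ \ \ D\,\big].$$
By (3) and (7), $N(z)$ has rank $m$ and maps $\operatorname{im}E_{G'}(z)$ onto $\operatorname{im}\Xi(z)[G'\ B\ B_1]$.

If $p\ge g+3q$ and $n\ge m$, then $\tilde G=[G\ B\ A^{-1}B]$ generically has full column rank, and so does $[(I-A)^{-1}[G\ B]\ \ A^{-1}B]$. Hence $E_G(1)$ has rank $g+3q$ for a.e. $(C,D)$. Since $\dim\ker N(1)=q$, the matrix $\Xi(1)\tilde G$ has rank $g+2q$. Lemma 3(i) supplies the remaining hypothesis.

*Theorem 2(ii).* Let $p>g+3q$. A dimension count gives $\ker\Xi(z)=(zI-A_0)\ker C_0$. Therefore $\Xi(z)\tilde Gu=0$ implies
$$\tilde Gu=(zI-A)x-Bd,\qquad Cx+Dd=0$$
for some $x$ and $d$. By controllability, the space $\mathcal X_z=\{x:(zI-A)x\in\operatorname{im}\tilde G\}$ has dimension $g+2q$. Failure of $[C\ D]$ to be injective on $\mathcal X_z\times\mathbb C^q$ has complex codimension at least two. By (F1), for a.e. $(C,D)$ we obtain $x=0$, $d=0$ and $u=0$ at every $z$. Also $[C\tilde G\ D]$ generically has full column rank, and hence so does $C_0\tilde G$.

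*Theorem 2(iii).* Let $p<g+3q$, and put $h=\max(0,p-3q)\le g-1$. Since $n\ge2h+3q$, for a.e. $(A,B)$ we can choose $G'\in\mathbb R^{n\times h}$ such that $[G'\ AG'\ B\ AB\ A^{-1}B]$ has full column rank.

For nonreal $z\in\mathbb T$, put $V=(zI-A)^{-1}[G'\ B]$. Multiplication by $(zI-A)(\bar zI-A)$ shows that $[\operatorname{Re}V\ \operatorname{Im}V\ A^{-1}B]$ has full column rank. Thus the linear map $(C,D)\mapsto(CV,[D_1\ D])$ is onto $\mathbb C^{p\times(h+q)}\times\mathbb R^{p\times2q}$.

On the generic set where $[D_1\ D]$ has full rank, the condition $\operatorname{rank}E_{G'}(z)<p$ therefore has real codimension at least two. The points $z=\pm1$ each exclude a null set. By (F1), $E_{G'}$ has rank $p$ on all of $\mathbb T$ for a.e. $(C,D)$. Padding $G'$ with zero columns gives (13). ∎

**Remark 2.** The bound $n\ge p^3$ is sufficient and has not been optimized. If $p\ge3q$, the argument for Theorem 2(i), with $G$ omitted, generically gives Assumption 2 and $s=q(q+1)$. For one unknown input, Theorem 1(ii) therefore applies to a.e. plant with $p>g+1$ and $n>5(p-1)$.

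**Remark 3.** Suppose that $D=0$ and $\operatorname{rank}CB=q$. Process noise along $\operatorname{im}B$ can then be absorbed into the input. Choose $L$ of full row rank with $\ker L=\operatorname{im}B$, and write $x_k=L^+\xi_k+Bd_k'$. Then
$$\xi_{k+1}=LAL^+\xi_k+LABd_k'+LGw_k,\qquad y_k=CL^+\xi_k+CBd_k'+v_k.$$
This has the form (1), with full-rank feedthrough. Whenever it satisfies their hypotheses, our positive results apply to $(LQL^\top,R)$.

## IV. Examples

Consider a transport line with $n=2m$ cells. The matrix $A$ is the down-shift, and one unknown input enters the first cell. The sensors measure the input and every second cell, so $p=m+1$. Here
$$\nu_i=2,\qquad (r_k)_i=(y_{k+2})_{i+1}-(y_k)_i,\qquad B_1=e_n,\qquad D_1=e_p.$$
The space $\mathcal L$ consists of the matrices $\Delta=\alpha e_1e_1^\top+\beta e_pe_p^\top$, for which $N\Delta N^*=\alpha e_1e_1^\top+\beta e_me_m^\top$. We take $g=1$.

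*Two sensors.* The vectors $G=(2,1)^\top$ and $G'=(1,2)^\top$ give the same autocovariances. By Lemma 1, no method separates them.

*Three sensors.* Let $G=(2a,a,2,-1)^\top$ with $a>0$. Then $P=(a(2+z),\,2-z)^\top$, and $G$ is zero-free. Condition (10) becomes
$$\alpha(5-4\cos\omega)+\beta a^2(5+4\cos\omega)\ge0\quad\text{for all }\omega.$$
Consequently, $J_W$ is exact whenever $W\succ0$ and $a^2/9<W_{33}/W_{11}<9a^2$. For $a=1$, the unweighted penalty works.

For $a=4$ and $R=2I$, take $\alpha=-3/2$ and $\beta=1$. The matrix $PP^*+N\Delta N^*$ has positive diagonal and determinant $71+70\cos\omega>0$. By Lemma 2(ii), $\mathcal I(\theta)$ contains a pair with $\operatorname{tr}R'=\operatorname{tr}R+1/2$. The unweighted penalty thus fails, whereas $W=\operatorname{diag}(1,1,16)$ is exact.

*Four sensors.* The determinant of $\Xi[G\ B\ B_1]$ equals $\pm z(G_3+G_4z)$. By Theorem 2(i), every $J_W$ with $W\succ0$ is exact for every zero-free $G$ with $(G_3,G_4)\ne0$.

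## V. Conclusions

Positivity and regularization can remove the ambiguity that unknown inputs create in ALS, provided that the process noise has low rank. For almost every plant with full-rank feedthrough and $n\ge p^3$, generic covariances are identifiable exactly when $p>g+q$. Tuned ALS then estimates them at rate $T^{-1/2}$. A fixed real-analytic convex penalty needs $p\ge g+3q$ to succeed almost everywhere, although one fixed linear penalty reaches the lower threshold with high probability in the Gaussian model of Theorem 3.

The constants in our rates depend on the plant and on the covariances. Bounding them, and finding the smallest $n$ for which the first threshold holds, remain open.

## References

[1] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

[2] S. Gillijns and B. De Moor, "Unbiased minimum-variance input and state estimation for linear discrete-time systems with direct feedthrough," *Automatica*, vol. 43, 2007.

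[3] B. J. Odelson, M. R. Rajamani, and J. B. Rawlings, "A new autocovariance least-squares method for estimating noise covariances," *Automatica*, vol. 42, 2006.

[4] H. Kong, S. Sukkarieh, T. J. Arnold, T. Chen, and W. X. Zheng, "The noise covariances of linear Gaussian systems with unknown inputs are not uniquely identifiable using autocovariance least-squares," arXiv:2202.04963.

[5] H. Kong, S. Sukkarieh, T. J. Arnold, T. Chen, B. Mu, and W. X. Zheng, "Identifiability analysis of noise covariances for LTI stochastic systems with unknown inputs," arXiv:2209.07104.

[6] O. Kost, J. Duník, I. Punčochář, and O. Straka, "Unobservable systems: No problem for noise identification," arXiv:2505.23983.

[7] M. R. Rajamani and J. B. Rawlings, "Estimation of the disturbance structure from data using semidefinite programming and optimal weighting," *Automatica*, vol. 45, 2009.

[8] A. Zare, Y. Chen, M. R. Jovanović, and T. T. Georgiou, "Low-complexity modeling of partially available second-order statistics: Theory and an efficient matrix completion algorithm," arXiv:1412.3399.

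[9] L. Ning, T. T. Georgiou, A. Tannenbaum, and S. P. Boyd, "Linear models based on noisy data and the Frisch scheme," *SIAM Rev.*, vol. 57, 2015.

[10] J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

[11] M. Zorzi and R. Sepulchre, "Factor analysis of moving average processes," arXiv:1405.0023.

[12] L. Falconi, A. Ferrante, and M. Zorzi, "A robust approach to ARMA factor modeling," arXiv:2107.03873.

[13] B. D. O. Anderson and M. Deistler, "Properties of zero-free spectral matrices," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[14] K. Jaganathan and B. Hassibi, "Reconstruction of signals from their autocorrelation and cross-correlation vectors, with applications to phase retrieval and blind channel estimation," *IEEE Trans. Signal Process.*, vol. 67, 2019.

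[15] K. Usevich, J. Flamant, M. Clausel, and D. Brie, "On factorization of rank-one auto-correlation matrix polynomials," arXiv:2308.15106.

[16] E. Y. Chow and A. S. Willsky, "Analytical redundancy and the design of robust failure detection systems," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[17] M. Grasmair, M. Haltmeier, and O. Scherzer, "Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization," *Comm. Pure Appl. Math.*, vol. 64, 2011.

[18] S. Bahmani and J. Romberg, "Solving equations of random convex functions via anchored regression," *Found. Comput. Math.*, vol. 19, 2019.

[19] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[21] M. Rosenblum and J. Rovnyak, *Hardy Classes and Operator Theory*. Oxford University Press, 1985.

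[22] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[23] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.

[24] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.
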